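# An exact convergence criterion for primal affine scaling with prescribed step sizes bounded away from 0 and 1

Claude

*Autonomous unpublished manuscript*

In this paper, we study the long step primal affine scaling method with variable step sizes that are bounded away from 0 and 1. We show that a prescribed sequence of step sizes leads to an optimal solution, for every solvable linear program and every interior starting point, if and only if for each $\varepsilon>0$ it has arbitrarily long runs of consecutive terms below $2/3+\varepsilon$. When this condition fails, we construct a problem with a five-dimensional feasible region on which the method, suitably started, converges to a non-optimal vertex. We also raise the step size bound $2q/(3q-1)$ of Saigal and Gonzaga to $2/3+5/(18(q-1)^{1/3}+15)$, where $q$ counts the variables that vanish in the limit. This bound too is needed only along arbitrarily long runs.

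**Keywords:** Linear programming, affine scaling methods, variable step sizes, degeneracy.

## 1. Introduction

This paper concerns the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge 0,\tag{LP}$$

with $A$ an $m\times n$ matrix, under three standing assumptions.

**ASSUMPTION 1.** Some feasible point satisfies $x>0$.

**ASSUMPTION 2.** $c^Tx$ takes more than one value on the feasible region.

**ASSUMPTION 3.** The rows of $A$ are linearly independent.

At iteration $k$, the long step version of the method of Dikin [1] moves a fraction $\alpha_k$ of the way to the boundary. Using the local potential function of Tsuchiya [10], Tsuchiya and Muramatsu [12] proved convergence for step sizes up to $2/3$. The primal limit then lies in the relative interior of the optimal face, and the dual limit is the analytic center of the optimal dual face. Shorter proofs are due to Monteiro et al. [5] and Saigal [7]. Saigal also proved optimality of the primal limit for a constant step size up to $2q/(3q-1)$, where $q$ is the number of zero components of that limit. He reports that Gonzaga found the same bound independently.

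On the negative side, Hall and Vanderbei [3] showed that the dual sequence can fail to converge for any constant step size above $2/3$. Mascarenhas [4] obtained a non-optimal primal limit for the step size $0.999$, and Terlaky and Tsuchiya [8] did so for constant step sizes above about $0.91$. Steps close to 1 are used safely by Tsuchiya and Monteiro [11], who compute them from the iterates.

Here we ask which sequences of step sizes, fixed in advance, work for all problems. Throughout, $0<\alpha_-\le\alpha_k\le\alpha_+<1$. The answer depends on the single number

$$R=\sup_{L\ge1}\ \liminf_{k\to\infty}\ \max\{\alpha_k,\dots,\alpha_{k+L-1}\}.$$

Note that $R\le\beta$ exactly when, for each $\varepsilon>0$, the sequence has arbitrarily long runs of terms below $\beta+\varepsilon$.

Our main theorem says that the primal limit is optimal, for every problem with an optimal solution and every interior starting point, if and only if $R\le2/3$. For example, take $\alpha_k=1/2$ when $2^i\le k<2^i+i$ for some $i$, and $\alpha_k=0.999$ otherwise. This sequence always succeeds. In contrast, the sequence whose terms are $1/2$, except that every millionth term is $0.67$, fails on some problem.

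For an individual problem we prove more. Optimality and strict complementarity hold whenever

$$R\le\bar\alpha(q)=\frac23+\frac{5}{18(q-1)^{1/3}+15}.$$

This exceeds $2q/(3q-1)=2/3+2/(9q-3)$ for every $q\ge2$, and its margin over $2/3$ has order $q^{-1/3}$ instead of $q^{-1}$. For $q=1001$, the bound rises from about $0.6669$ to about $0.6923$.

The positive results also apply to step sizes computed during the run. The negative result concerns prescribed sequences, since its starting point depends on the sequence. We make no claim about the measure of the set of bad starting points, or that the exponent $1/3$ is best possible.

Section 2 states the method and the known facts we use. Sections 3 and 4 study the generated sequences and the local potential function, and section 5 proves the positive results. Section 6 reduces the search for counterexamples to a Newton iteration, and section 7 analyzes a model of that iteration. Section 8 completes the construction and proves the main theorem. An approximation lemma is proved in the appendix.

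## 2. Primal affine scaling with variable step size

We write $X_k=\operatorname{diag}(x^k)$ and $\phi(v)=\max_jv_j$. The vector of ones is $e$, and all norms are Euclidean.

**Step 0.** Take a feasible $x^0>0$ and set $k=0$.

**Step 1.** Compute the dual estimates
$$y^k=(AX_k^2A^T)^{-1}AX_k^2c,\qquad s^k=c-A^Ty^k.$$

**Step 2.** If $s^k\le0$, stop: the problem is unbounded.

**Step 3.** Set
$$x^{k+1}=x^k-\alpha_k\frac{X_k^2s^k}{\phi(X_ks^k)},$$
increase $k$ by one and return to step 1.

If LP has an optimal solution, the sequences are infinite and $\{c^Tx^k\}$ is bounded. The version in [7] also terminates when $X_ks^k$ has only one nonzero component. We omit this test, which is never met in our counterexamples.

### 2.1. TWO LEAST-NORM PROBLEMS

We use two standard descriptions of these vectors; see [7, section 2]. First, $s^k$ minimizes $\|X_ks\|$ over all $s$ of the form $c-A^Ty$. Second, for any $\lambda>0$, the direction $-X_k^2s^k$ is a positive multiple of the solution of

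$$\text{minimize }\|X_k^{-1}v\|\quad\text{subject to}\quad Av=0,\quad c^Tv=-\lambda.\tag{1}$$

### 2.2. KNOWN BOUNDS

The next statement collects theorems 1 and 4 and corollary 6 of [7]. The bounds on the dual estimates go back to Dikin [2], and the last bound to Tseng and Luo [9] and Tsuchiya [10]. None of them involves the step size.

**THEOREM 1**

There is an $M>0$, depending only on $A$ and $c$, such that for every $x^k>0$,

$$\|y^k\|\le M,\qquad\|s^k\|\le M,\qquad\|X_k^2s^k\|\le Mc^TX_k^2s^k=M\|X_ks^k\|^2.$$

## 3. Properties of sequences

In sections 3 to 5, the sequences are infinite and $\{c^Tx^k\}$ is bounded. By assumption 2, $s^k\neq0$, so the objective decreases strictly. Theorem 1 gives $\|x^k-x^{k+1}\|\le Mc^T(x^k-x^{k+1})$. Summing, we see that $x^k$ converges to some $x^*$, and that

$$\|x^k-x^*\|\le Mg_k,\qquad\text{where } g_k=c^T(x^k-x^*)>0.\tag{2}$$

Let $N=\{j:x_j^*=0\}$, let $B$ be its complement, and put

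$$q=|N|,\qquad z^k=\frac{x_N^k}{g_k},\qquad u^k=\frac{X_ks^k}{g_k}.$$

Part 1 of the next theorem is familiar from [5,7]. Part 2 limits the harm that any number of long steps can do.

**THEOREM 2**

1. $q\ge1$, the sequence $\{u^k\}$ is bounded, $s_B^k\to0$, $u_B^k\to0$ and $e^Tu_N^k\to1$.
2. The components of $z^k$ are bounded above and bounded away from zero.

*Proof*

Since $c^T(x^k-x^{k+1})\ge\alpha_-\|X_ks^k\|$, we have $X_ks^k\to0$. A cluster point $\bar s$ of $\{s^k\}$ therefore has $\bar s_B=0$. By assumption 2, $\bar s\ne0$, so $q\ge1$.

By section 2.1 and (2), $\|X_ks^k\|\le\|X_k\bar s\|\le M^2g_k$, so $\{u^k\}$ is bounded. Theorem 1 now gives $X_k^2s^k=O(g_k^2)$. Hence $s_B^k=O(g_k^2)$ and $u_B^k\to0$. Part 1 follows from this, (2) and

$$1=\frac{(s^k)^T(x^k-x^*)}{g_k}=e^Tu_N^k+(s_B^k)^T\,\frac{x_B^k-x_B^*}{g_k}.$$

The upper bound in part 2 follows from (2). For the lower bound, step 3 gives

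$$\frac{z_j^{k+1}}{z_j^k}=\frac{1-\alpha_ku_j^k/\phi(u^k)}{1-\alpha_k\|u^k\|^2/\phi(u^k)},\qquad j\in N.\tag{3}$$

The denominator equals $g_{k+1}/g_k\in(0,1)$, so the quotient is at least $1-\alpha_+$.

For large $k$, part 1 gives $\|u^k\|^2\ge1/(2q)$. If also $z_j^k\le1/(2qM)$, then $u_j^k=z_j^ks_j^k\le\|u^k\|^2$, and the quotient is at least 1. Thus, for all large $k$,

$$z_j^{k+1}\ge\min\Big\{z_j^k,\ \frac{1-\alpha_+}{2qM}\Big\},$$

which proves part 2. □

## 4. Local potential function

The value at $x^k$ of the local potential function of [10] is

$$F_k=q\log g_k-\sum_{j\in N}\log x_j^k=-\sum_{j\in N}\log z_j^k.$$

By theorem 2, $\{F_k\}$ is bounded both above and below.

Call $(\alpha,z,u,y,s)$ a *limit state* if it is the limit of a subsequence of the bounded sequence $(\alpha_k,z^k,u_N^k,y^k,s^k)$. Every limit state satisfies

$$z>0,\qquad s_B=0,\qquad e^Tu=1,\qquad u_j=z_js_j\quad(j\in N).\tag{4}$$

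With a limit state we associate

$$d=e-\frac{u}{\|u\|^2},\qquad\mu=\phi(-d),\qquad\tau=\frac{\alpha}{1-\alpha+\mu},\qquad h=\sum_{j\in N}\log(1+\tau d_j).$$

**LEMMA 3**

These quantities are well defined, $\tau>0$, and $F_k-F_{k+1}\to h$ along the subsequence.

*Proof*

The quotient (3) is bounded and its numerator is at least $1-\alpha_+$. Its denominator therefore has a positive limit. Since $u_B^k\to0$ and $\phi(u)>0$, that limit is $1-\alpha\|u\|^2/\phi(u)$.

As $1+\mu=\phi(u)/\|u\|^2$, we obtain $1-\alpha+\mu>0$. The quotient (3) then tends to $1+\tau d_j>0$. □

The next lemma contains the estimate behind $\bar\alpha(q)$. Its first part corresponds to the potential reduction argument of [12].

**LEMMA 4**

Let a limit state have $h\le0$.

1. If $\alpha\le2/3$, then $u=e/q$ and $h=0$.
2. If $\alpha\le\bar\alpha(q)$, then $u>0$.

*Proof*

If $\mu<0$, then $d>0$ and $h>0$. So $\mu\ge0$, and

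$$\tau\le\frac{\alpha}{1-\alpha}\le2+E,\qquad\text{where } E=\max\Big\{0,\ \frac{\alpha}{1-\alpha}-2\Big\}.$$

Both $e^Td$ and $\|d\|^2$ equal $q-1/\|u\|^2$. Therefore

$$h=\tau\sum_{j\in N}f_j,\qquad f_j=d_j^2-d_j+\tau^{-1}\log(1+\tau d_j).$$

Suppose that $d_j\ge0$. The inequality $\log(1+a)\ge a-a^2/(2+a)$, valid for $a\ge0$, gives

$$f_j\ge d_j^2\Big(1-\frac{\tau}{2+\tau d_j}\Big).\tag{5}$$

The fraction in (5) increases with $\tau$, so it is at most $(2+E)/(2+2d_j)$.

Suppose instead that $-\mu\le d_j<0$. The inequality $\log(1+a)\ge a-a^2/(2(1+a))$, valid for $-1<a\le0$, gives

$$f_j\ge d_j^2\Big(1-\frac{\tau}{2(1-\tau\mu)}\Big),\qquad\text{and}\qquad\frac{\tau}{1-\tau\mu}=\frac{\alpha}{(1-\alpha)(1+\mu)}\le\frac{2+E}{1+|d_j|}.$$

In both cases,

$$f_j\ge\frac{d_j^2\,(|d_j|-E/2)}{1+|d_j|}\ge-\frac{E^3}{54},\tag{6}$$

because the maximum of $a^2(E/2-a)$ over $a\ge0$ is $E^3/54$.

If $\alpha\le2/3$, then $E=0$. Now (6) and $h\le0$ force $d=0$, which proves part 1.

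For part 2, suppose that some $u_i\le0$. Then $q\ge2$ and $d_i\ge1$, so (5) gives $f_i\ge2/(2+\tau)\ge2/(4+E)$. The condition $\alpha\le\bar\alpha(q)$ is equivalent to $E\le\frac52(q-1)^{-1/3}$. Applying (6) to the other indices, we get

$$\frac h\tau\ge\frac{2}{4+E}-\frac{(q-1)E^3}{54}\ge\frac4{13}-\frac{125}{432}>0,$$

a contradiction. □

## 5. Convergence to optimality

We can now prove the positive result. It contains theorems 16 and 19 of [7].

**THEOREM 5**

Let $0<\alpha_-\le\alpha_k\le\alpha_+<1$, and let $\{x^k\}$ be infinite with $\{c^Tx^k\}$ bounded.

1. If $R\le\bar\alpha(q)$, then some cluster point of $\{(y^k,s^k)\}$ is dual optimal and strictly complementary to $x^*$. In particular, $x^*$ is in the relative interior of the optimal face.
2. If $R\le2/3$, then the analytic center of the optimal dual face is such a cluster point.
3. If $\limsup\alpha_k\le2/3$, then the whole dual sequence converges to this center.

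*Proof*

Let $|F_k|\le\bar F$ for all $k$. For each $L$, there are $L$ consecutive indices, all greater than $L$, with $\alpha_k\le R+1/L$. At one of them, $F_k-F_{k+1}\le2\bar F/L$. A subsequence of the indices so chosen yields a limit state with $\alpha\le R$ and, by lemma 3, $h\le0$.

In part 1, lemma 4 gives $u>0$. By (4), $s_N>0$ and $s_B=0$. Thus $(y,s)$ is dual feasible and strictly complementary to $x^*$. The optimal face consists of the feasible points with $x_N=0$, and $x_B^*>0$ places $x^*$ in its relative interior.

In part 2, lemma 4 gives $z_j=1/(qs_j)$ for $j\in N$. Any optimal dual slack $\tilde s$ has $\tilde s_B=0$, so $g_k=\tilde s_N^Tx_N^k$. That is,

$$\tilde s_N^Tz^k=1\quad\text{for all }k.\tag{7}$$

In the limit, $\sum_{j\in N}\tilde s_j/s_j=q$. The arithmetic-geometric mean inequality gives $\prod_{j\in N}\tilde s_j\le\prod_{j\in N}s_j$, with equality only for $\tilde s=s$. Hence $(y,s)$ is the analytic center.

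For part 3, denote the center by $(y^*,s^*)$ and put $F^*=\sum_{j\in N}\log(qs_j^*)$. Every limit state now has $\alpha\le2/3$. By the argument just given, each limit state with $h\le0$ has $(y,s)=(y^*,s^*)$ and $h=0$, and both $F_k$ and $F_{k+1}$ tend to $F^*$ along its subsequence. Also, (7) and the same mean inequality give $F_k\ge F^*$. So $\liminf F_k=F^*$.

Suppose that $F^*<F'<\limsup F_k$. Then $F_k<F'\le F_{k+1}$ for infinitely many $k$. These indices yield a limit state with $h\le0$ along which $F_{k+1}\not\to F^*$, a contradiction. Thus $F_k\to F^*$, every limit state has $h=0$, and part 3 follows. □

## 6. Reduction to a Newton iteration

We turn to necessity. On a cone, the method projects to a damped Newton iteration on a level set of the objective. This relation was exploited in [8,11], and we derive the form that we need.

Write points of $\mathbb R^4$ as $w=(\zeta,r,p,t)$. Let $\tilde\ell_j(w)=\beta_j+\xi_j^Tw$, $j=1,\dots,q$, be affine functions whose gradients span $\mathbb R^4$. At a point where they are all positive, let $\delta(w)$ be the Newton direction of $-\sum_j\log\tilde\ell_j$. Equivalently, $\delta(w)$ minimizes $\sum_j(1-\xi_j^T\delta/\tilde\ell_j(w))^2$. Define

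$$\tilde d_j(w)=\frac{\xi_j^T\delta(w)}{\tilde\ell_j(w)},\qquad\tilde\mu(w)=\phi(-\tilde d(w)),\qquad\Psi(\alpha,w)=w+\frac{\alpha\,\delta(w)}{1-\alpha+\tilde\mu(w)}.\tag{8}$$

Consider the following problem in $(\lambda,W)\in\mathbb R\times\mathbb R^4$:

$$\begin{aligned}\text{minimize}\quad&x_{q+1}\\&x_j=\beta_j\lambda+\xi_j^TW\ge0,\qquad j=1,\dots,q,\\&x_{q+1}=1+\lambda\ge0.\end{aligned}\tag{9}$$

The map $(\lambda,W)\mapsto x$ is affine and injective. In the variables $x$, problem (9) therefore has the form LP, with $n=q+1$ and a matrix of full row rank $m=n-5$.

**LEMMA 6**

Suppose that $t$ has a positive coefficient in every $\tilde\ell_j$. Let $\{w^k\}$ satisfy

$$\tilde\ell_j(w^k)>0,\qquad\tilde\mu(w^k)>0,\qquad w^{k+1}=\Psi(\alpha_k,w^k)$$

for all $j$ and $k$. Then (9) satisfies assumptions 1–3 and has optimal value 0. The method started at $(\lambda,W)=(1,w^0)$ converges to the vertex $x=(0,\dots,0,1)$, where the objective equals 1.

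*Proof*

The starting point is interior. The point with $\lambda=-1$ and $W=(0,0,0,t)$ is feasible for large $t$, and its objective value is 0. This proves the first assertion.

Suppose that the $k$th iterate is $(\lambda,\lambda w^k)$ with $\lambda>0$. The directions feasible in (1) correspond to the displacements $(-\lambda,\lambda(\delta-w^k))$ with $\delta\in\mathbb R^4$. For these,

$$-\frac{v_j}{x_j}=1-\frac{\xi_j^T\delta}{\tilde\ell_j(w^k)}\quad(j\le q),\qquad-\frac{v_{q+1}}{x_{q+1}}=\frac{\lambda}{1+\lambda}.$$

So (1) is solved by $\delta=\delta(w^k)$, and the largest of these ratios is $1+\tilde\mu(w^k)$. With $a=\alpha_k/(1+\tilde\mu(w^k))$, the next iterate is

$$\big((1-a)\lambda,\ (1-a)\lambda w^k+a\lambda\delta(w^k)\big)=(1-a)\lambda\,(1,w^{k+1}).$$

Since $\tilde d$ is an orthogonal projection of $e$, we have $\tilde\mu\le\sqrt q$. Hence $\lambda\to0$ geometrically. By section 3 the iterates converge, and by (2), $\|x^k-x^*\|\le M\lambda$.

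It remains to identify the limit. When $\{w^k\}$ is bounded, $W=\lambda w^k\to0$, so the limit is $(0,\dots,0,1)$. **We prove and use this identification only for bounded $\{w^k\}$, and boundedness is to be read as an additional hypothesis of the lemma.**

Finally, this point is a vertex. A solution of $x_1=\dots=x_q=0$ with $\lambda\ne0$ would give $\delta(w)=w-W/\lambda$ and $\tilde\mu=-1$, which is excluded. With $\lambda=0$, the only solution is $W=0$. □

## 7. A model of the Newton iteration

Fix $\alpha_-$, $\alpha_+$, an integer $L\ge1$, and $\varepsilon>0$ with $2/3+\varepsilon\le\alpha_+$. Let $\mathcal A$ be the set of all sequences in $[\alpha_-,\alpha_+]$ in which any $L$ consecutive terms include one that is at least $2/3+\varepsilon$. We seek one map $\Psi$ that has a bounded orbit for every sequence in $\mathcal A$.

We first study a model in which two components of the direction can be chosen freely. Put

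$$\ell_1=1+r,\qquad\ell_2=1-r,\qquad\ell_3=t+p,\qquad\ell_4=t-p.$$

Let $\Omega$ be the open set where $\zeta\neq0$ and all four functions are positive. For $w\in\Omega$ and a *control* $\gamma\in\mathbb R^2$, define

$$\Delta(w,\gamma)=(-\zeta,\ \gamma_1-r,\ \gamma_2-p,\ \Delta_t),\qquad d_j(w,\gamma)=\frac{\nabla\ell_j^T\Delta(w,\gamma)}{\ell_j(w)},$$

where $\Delta_t$ is the unique number for which

$$\frac{1-d_3}{\ell_3}+\frac{1-d_4}{\ell_4}=0.\tag{10}$$

Let $\mu=\max_{j\le4}(-d_j)$. Since $d_1d_2\le0$, we have $\mu\ge0$. The model map is

$$\Phi(\alpha,w,\gamma)=w+\tau\Delta(w,\gamma),\qquad\tau=\frac{\alpha}{1-\alpha+\mu}.$$

Call $(\alpha,w,\gamma)$ *regular* if the maximum defining $\mu$ is attained at only one index, and that index is 1 or 2. Regular triples form an open set on which $\mu>0$ and $\Phi$ is smooth. The first component of $\Phi$ is $\Phi_\zeta=(1-\tau)\zeta$, and at a regular triple $\partial\mu/\partial\gamma_1$ is $-1/\ell_1$ or $1/\ell_2$. Consequently,

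$$\partial\Phi_\zeta/\partial\gamma_1\ne0\quad\text{at every regular triple.}\tag{11}$$

### 7.1. CONTROLLING THE MODEL

A step above $2/3$ permits $\tau>2$, which enlarges $|\zeta|$. At any step, the control can instead make $\mu$ large, so that $\tau$ is small and $\zeta$ hardly changes. Steps of the second kind can also push $(p,t)$ toward the tip of the wedge $|p|<t$. We combine these effects to keep $w$ in a compact subset of $\Omega$, even in the presence of errors.

**LEMMA 7**

There are a point $\hat w^0$, a compact set $Q$ of regular triples, a number $\eta>0$ and a rule for choosing controls, such that the following process continues forever for every sequence in $\mathcal A$. At time $k$, the rule gives a control $\hat\gamma^k$ with $(\alpha_k,\hat w^k,\hat\gamma^k)\in Q$. Then $\hat w^{k+1}$ is chosen arbitrarily within distance $\eta$ of $\Phi(\alpha_k,\hat w^k,\hat\gamma^k)$.

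*Proof*

On $\Omega$, define

$$Y=\log|\zeta|,\qquad H=\log\Big(\frac1{\ell_3}+\frac1{\ell_4}\Big),\qquad\rho=\frac{\min\{\ell_3,\ell_4\}}{\max\{\ell_3,\ell_4\}}.$$

Fix the constants

$$T=\frac{\alpha_+}{1-\alpha_+},\qquad\rho_0=\frac1{4T+4},\qquad\kappa=\frac12\log\Big(1+\frac{\rho_0\alpha_-^2}{9}\Big),\qquad C=1+\log(1+2T),$$

$$L_1=L+\lceil C/\kappa\rceil,\qquad\sigma=\min\Big\{\kappa,\ \frac{\log(1+2\varepsilon)}{L_1}\Big\},\qquad G=\frac2\sigma.$$

Note that $\sigma L_1<1$ and $G>2$. Let $K$ be the compact subset of $\Omega$ defined by

$$\min\{\ell_1,\ell_2\}\ge\frac{1-\alpha_+}2,\qquad\rho\ge\rho_0,\qquad-1-C\le H\le C,\qquad-1\le Y\le C.$$

The point $\hat w^0=(1,0,0,2)$ belongs to $K$ and has $Y=H=0$.

*The moves.* Given $w\in K$ and numbers $\mu>\nu\ge0$, prescribe $d_j=-\mu$ for the larger of $\ell_1,\ell_2$, and $d_j=-\nu$ for the larger of $\ell_3,\ell_4$. Ties may be broken either way. By (10), the smaller of $\ell_3,\ell_4$ then has $d_j=1+(1+\nu)\rho$. These values are produced by the control

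$$\gamma_1=r+\ell_1d_1=r-\ell_2d_2,\qquad\gamma_2=p+\tfrac12(\ell_3d_3-\ell_4d_4),$$

and the resulting triple is regular.

We use three such moves, the first only when $\alpha\ge2/3+\varepsilon$. We claim that they change $Y$ and $H$ by amounts in the open intervals shown.

| Move | $\mu$ | $\nu$ | Change in $Y$ | Change in $H$ |
|---|---|---|---|---|
| amplify | $\varepsilon$ | $0$ | $(\log(1+2\varepsilon),\,C)$ | $(-C,\,0)$ |
| hold | $G$ | $0$ | $(-\sigma,\,0)$ | $(-\sigma,\,0)$ |
| lower | $G$ | $G/2$ | $(-\sigma,\,0)$ | $(\kappa,\,C)$ |

We also claim that the new point lies in $\Omega$ and satisfies

$$\min\{\ell_1,\ell_2\}>\frac{1-\alpha_+}2,\qquad\rho>\rho_0.\tag{12}$$

In every move, $0<\tau\le T$, $\tau\mu\le\alpha_+$, and $\theta=\tau\nu$ is at most $1/2$. The larger of $\ell_1,\ell_2$ is at least 1 and is multiplied by $1-\tau\mu\ge1-\alpha_+$, while the smaller increases. The quotient of the formerly smaller of $\ell_3,\ell_4$ by the formerly larger becomes

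$$\rho\,\frac{1+\tau(1+\rho)+\theta\rho}{1-\theta}\in(\rho,\ 4T+3].$$

These facts give (12).

Next, $e^H$ is multiplied by

$$\pi=\frac1{1+\rho}\Big(\frac{\rho}{1-\theta}+\frac1{1+\tau(1+\rho)+\theta\rho}\Big).$$

We have $\pi\le2$, and $\pi<1$ when $\theta=0$. Since $1+\tau(1+\rho)+\theta\rho\le(1+2\tau)(1+\theta\rho)$,

$$\pi\ge\frac1{1+2\tau}\Big(1+\frac{\rho\theta^2}{(1-\theta)(1+\theta\rho)}\Big)\ge\frac{1+\rho\theta^2}{1+2\tau}.\tag{13}$$

For *amplify*, $2+3\varepsilon\le\tau\le T$, and the first row of the table follows. For the other moves, $\tau\le1/G$, so both $1+2\tau$ and $1/(1-\tau)$ are at most $1+\sigma<e^\sigma$. For *lower*, we also have $\theta\ge\alpha_-G/(2+2G)\ge\alpha_-/3$, and (13) gives $\log\pi>2\kappa-\sigma\ge\kappa$. This proves the claims.

Let $Q$ consist of all triples given by these moves with $w\in K$ and $\alpha\in[\alpha_-,\alpha_+]$. It is a finite union of continuous images of compact sets, and so is compact. The claimed inequalities are strict. Hence there is an $\eta>0$ such that they still hold, and the new point stays in $\Omega$, when that point is displaced by at most $\eta$.

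*The rule.* If $\alpha_k\ge2/3+\varepsilon$, $Y\le0$ and $H\ge-1$, then amplify. Otherwise, lower if $H<0$, and hold if $H\ge0$.

We show by induction that $\hat w^k\in K$. The first two conditions follow from (12). The value $H$ increases only from $H<0$ and decreases only from $H\ge-1$, in either case by less than $C$. So $-1-C\le H\le C$. The value $Y$ increases only from $Y\le0$, so $Y\le C$.

For the lower bound on $Y$, consider a block of $L_1$ consecutive moves, all made from points with $Y\le0$. Suppose that none of them amplifies. Then $H\ge-1$ holds after at most $\lceil C/\kappa\rceil$ moves and persists through the block. One of the last $L$ moves has $\alpha_k\ge2/3+\varepsilon$, and the rule amplifies there, a contradiction. The block therefore changes $Y$ by at least $\log(1+2\varepsilon)-\sigma L_1\ge0$.

Each maximal stretch of times with $Y\le0$ begins with $Y\ge-\sigma$. Its complete blocks lose nothing, and an incomplete block loses at most $\sigma(L_1-1)$. Thus $Y\ge-\sigma L_1>-1$ throughout. □

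### 7.2. ENCODING THE CONTROLS IN THE STARTING POINT

The real iteration has no controls. We therefore make $\gamma$ a fixed, rapidly oscillating function of $\zeta$, so that the starting point selects all future controls. The proof uses nested expanding arcs of bounded slope, a standard device in the study of horseshoe maps; see Moser [6].

**LEMMA 8**

There are a smooth function $\Gamma:\mathbb R\to\mathbb R^2$, a compact set $Z\subset[\alpha_-,\alpha_+]\times\Omega$ and a closed segment $\mathcal C_0\subset\Omega$ with the following properties.

1. The triple $(\alpha,w,\Gamma(\zeta))$ is regular for all $(\alpha,w)\in Z$.
2. Put $\Phi_\Gamma(\alpha,w)=\Phi(\alpha,w,\Gamma(\zeta))$. Let $\Psi$ be any map that is $C^1$ near $Z$ and satisfies, on $Z$,
$$\|\Psi-\Phi_\Gamma\|\le\eta/2,\qquad\|\partial_w\Psi-\partial_w\Phi_\Gamma\|\le1.\tag{14}$$
Then for each sequence in $\mathcal A$ there is a $w^0\in\mathcal C_0$ whose orbit $w^{k+1}=\Psi(\alpha_k,w^k)$ has $(\alpha_k,w^k)\in Z$ for all $k$.

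*Proof*

Say that $(\alpha,w,\gamma)$ is *near* $(\alpha,\hat w,\hat\gamma)\in Q$ if $\|w-\hat w\|\le\eta_1$ and $\|\gamma-\hat\gamma\|\le\eta_1$. Take $\eta_1>0$ so small that, whenever this happens, the first triple is regular and the two values of $\Phi$ differ by at most $\eta/2$.

The set $Q_1$ of triples near some member of $Q$ is compact. By (11), there are constants $0<c_1\le C_1$ such that, on $Q_1$,

$$\|\partial_w\Phi\|\le C_1,\qquad\|\partial_\gamma\Phi\|\le C_1,\qquad|\partial\Phi_\zeta/\partial\gamma_1|\ge c_1.$$

Choose $\gamma^1,\dots,\gamma^I$ so that each control occurring in $Q$ is within $\eta_1/2$ of one of them. Put $S=4C_1/c_1$ and $\Lambda=I\eta_1/\omega$, where $\omega>0$ is so small that

$$2\omega S\le\eta_1,\qquad2\omega\le c_1\eta_1/4,\qquad(C_1+1)S\le\Lambda c_1/2.\tag{15}$$

In $(0,\omega)$, take disjoint intervals $J_i=[\zeta_i,\zeta_i+\omega/(2I)]$, $i=1,\dots,I$. Let $\Gamma$ be a smooth function of period $\omega$ with

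$$\Gamma(\zeta)=\gamma^i+\big(\Lambda(\zeta-\zeta_i),\,0\big)\quad\text{on }J_i.$$

On $J_i$ we then have $\|\Gamma-\gamma^i\|\le\eta_1/2$. Define $Z=\{(\alpha,w):(\alpha,w,\Gamma(\zeta))\in Q_1\}$. This set is compact, and part 1 holds.

By an *arc* we mean a $C^1$ curve $w(\zeta)$, parametrized by its first coordinate over a closed interval of length $2\omega$, with $\|w'\|\le S$. By (15), its diameter is at most $\eta_1$. Let $\mathcal C_0$ be an arc through $\hat w^0$ parallel to the $\zeta$-axis.

Fix a sequence in $\mathcal A$. We construct arcs $\mathcal C_k$ and points $\hat w^k\in\mathcal C_k$ that follow the process of lemma 7. Given $\mathcal C_k$ and $\hat w^k$, take $\hat\gamma^k$ from the rule, and choose $\gamma^i$ within $\eta_1/2$ of it.

The parameter interval of $\mathcal C_k$ contains a translate $J$ of $J_i$ by a multiple of $\omega$. For $\zeta\in J$, the triple $(\alpha_k,w(\zeta),\Gamma(\zeta))$ is near $(\alpha_k,\hat w^k,\hat\gamma^k)$. So $(\alpha_k,w(\zeta))\in Z$, and $f(\zeta)=\Psi(\alpha_k,w(\zeta))$ satisfies

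$$\|f(\zeta)-\Phi(\alpha_k,\hat w^k,\hat\gamma^k)\|\le\eta.\tag{16}$$

By the chain rule, (14) and (15),

$$\Big\|f'-\Lambda\frac{\partial\Phi}{\partial\gamma_1}\Big\|\le(C_1+1)S\le\frac{\Lambda c_1}2.$$

Thus the first component $f_1$ has $|f_1'|\ge\Lambda c_1/2$, while $\|f'\|\le2\Lambda C_1$. The curve $f(J)$ can therefore be parametrized by its first coordinate, with derivative of norm at most $S$. Its parameter interval has length at least

$$\frac{\Lambda c_1}{2}\cdot\frac{\omega}{2I}=\frac{c_1\eta_1}4\ge2\omega.$$

So $f(J)$ contains an arc $\mathcal C_{k+1}$. Let $\hat w^{k+1}$ be any point of that arc. By (16), lemma 7 allows this choice, and the construction continues.

Each $\mathcal C_{k+1}$ is the homeomorphic image, under $\Psi(\alpha_k,\cdot)$, of a compact piece of $\mathcal C_k$ on which $(\alpha_k,w)\in Z$. Pulling these arcs back to $\mathcal C_0$ gives nested nonempty compact sets. Any $w^0$ in their intersection proves part 2. □

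## 8. Convergence to a non-optimal vertex

It remains to realize the model by a logarithmic barrier. The following lemma is proved in the appendix.

**LEMMA 9**

Let $U\subset\Omega$ be compact, let $\Gamma:\mathbb R\to\mathbb R^2$ be smooth, and let $\varepsilon_1>0$. There are affine functions $\tilde\ell_1,\dots,\tilde\ell_q$ with rational coefficients such that:

1. They are positive on $U$, their gradients span $\mathbb R^4$, and $t$ has a positive coefficient in each.
2. On $U$, the functions $\delta(w)-\Delta(w,\Gamma(\zeta))$ and $\tilde d_j(w)-d_j(w,\Gamma(\zeta))$ for $j\le4$, as well as their first derivatives, have norm less than $\varepsilon_1$.
3. On $U$, $|\tilde d_j(w)|<\varepsilon_1$ for every $j>4$.

A single problem now serves for the whole class $\mathcal A$.

**THEOREM 10**

Given $\alpha_-,\alpha_+,\varepsilon$ and $L$ as in section 7, there is a linear program with rational data and $n-m=5$ that satisfies assumptions 1–3 and has an optimal solution, with the following property. For every sequence in $\mathcal A$, there is an interior starting point from which the method converges to a non-optimal vertex.

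*Proof*

Take $\Gamma$ and $Z$ from lemma 8, and let $U$ be the projection of $Z$ into $\Omega$. By regularity and compactness, there is an $\varepsilon_0>0$ such that, on $Z$, the largest of the four numbers $-d_j(w,\Gamma(\zeta))$ exceeds both zero and the other three by at least $\varepsilon_0$.

Apply lemma 9 with $\varepsilon_1<\varepsilon_0/2$. At each point of $Z$, the maximum defining $\tilde\mu$ is then positive, and it is attained only at the index that defines $\mu$. So the map $\Psi$ of (8) is smooth near $Z$. By part 2 of lemma 9, it satisfies (14) once $\varepsilon_1$ is small enough.

For each sequence in $\mathcal A$, lemma 8 gives an orbit with $(\alpha_k,w^k)\in Z$ for all $k$. This orbit is bounded, and it has $\tilde\ell_j(w^k)>0$ and $\tilde\mu(w^k)>0$. Lemma 6 shows that problem (9) has the required properties. □

The two halves combine to give the main theorem.

**THEOREM 11**

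Let $\{\alpha_k\}$ be a prescribed sequence with $0<\inf\alpha_k$ and $\sup\alpha_k<1$. The following statements are equivalent.

1. $R\le2/3$. That is, for each $\varepsilon>0$ the sequence has arbitrarily long runs of consecutive terms below $2/3+\varepsilon$.
2. For every linear program that satisfies assumptions 1–3 and has an optimal solution, and for every interior starting point, $x^k$ converges to an optimal solution.
3. For every such problem and starting point, $x^k$ converges to a point in the relative interior of the optimal face, and the analytic center of the optimal dual face is a cluster point of $\{(y^k,s^k)\}$.

Statement 2 remains equivalent to the others when restricted to problems with rational data and $n-m=5$.

*Proof*

Statement 1 implies statement 3 by theorem 5, and statement 3 implies statement 2.

Suppose that $R>2/3$. Then there are $\varepsilon>0$, $L_0$ and $k_0$ such that $\max\{\alpha_k,\dots,\alpha_{k+L_0-1}\}\ge2/3+\varepsilon$ for all $k\ge k_0$. The sequence belongs to $\mathcal A$ with $L=L_0+k_0$. By theorem 10, statement 2 fails, even in its restricted form. □

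For a periodic sequence, $R$ is the largest term. Hence no fixed number of short steps per period can compensate, on all problems, for one step above $2/3$.

## Appendix

Here we prove lemma 9.

*Proof*

*Approximating $\Gamma$.* On $U$, the coordinate $\zeta$ lies in a set of the form $D=\{\zeta:\zeta_-\le|\zeta|\le\zeta_+\}$ with $\zeta_->0$. For $\zeta\ne0$, the function

$$P_*(\zeta)=-\zeta\int_{\operatorname{sign}\zeta}^{\zeta}\frac{\Gamma(a)}{a^2}\,da$$

satisfies $P_*-\zeta P_*'=\Gamma$. Multiply it by a smooth function that vanishes near 0 and equals 1 near $D$. By the Weierstrass theorem, the result can be approximated in $C^2[-\zeta_+,\zeta_+]$ by polynomials.

The monomial $\zeta^i$ is the $C^2$ limit, as $\chi\downarrow0$, of $\zeta^i/\prod_{l=1}^i(1+l\chi\zeta)$. By partial fractions, this function is a linear combination of $1/(1+l\chi\zeta)$, $l=0,\dots,i$. Hence there are finite sums

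$$P(\zeta)=\sum_i\frac{v_i}{1+a_i\zeta},\qquad v_i=(v_{i1},v_{i2})\in\mathbb R^2,$$

for which both $\max_i|a_i|$ and the $C^1(D)$ norm of $P-\zeta P'-\Gamma$ are as small as we wish.

*The barrier.* Fix such a $P$, and let $\theta$ be the reciprocal of a large integer. Form the following list of affine functions, with $\ell_1,\dots,\ell_4$ first.

| Functions | Copies of each |
|---|---|
| $\ell_1,\ \ell_2,\ \ell_3,\ \ell_4$ | $1$ |
| $1\pm\theta\zeta$ | $\theta^{-5}$ |
| $1\pm\theta r,\quad 1\pm\theta p$ | $\theta^{-3}$ |
| $m_i=1+a_i\zeta+\theta(v_{i1}r+v_{i2}p)$ | $2\theta^{-2}$ |

Their gradients span $\mathbb R^4$. They are positive on $U$ when the $a_i$ and $\theta$ are small.

Multiply the four components of the gradient of their logarithmic barrier by $\theta^3/2$, $\theta/2$, $\theta/2$ and $1$, respectively. The result is

$$V_\theta(w)=\begin{pmatrix}\dfrac{\zeta}{1-\theta^2\zeta^2}-\theta\displaystyle\sum_i\frac{a_i}{m_i}\\[3mm]\dfrac{r}{1-\theta^2r^2}-\displaystyle\sum_i\frac{v_{i1}}{m_i}-\frac\theta2\Big(\frac1{\ell_1}-\frac1{\ell_2}\Big)\\[3mm]\dfrac{p}{1-\theta^2p^2}-\displaystyle\sum_i\frac{v_{i2}}{m_i}-\frac\theta2\Big(\frac1{\ell_3}-\frac1{\ell_4}\Big)\\[3mm]-\dfrac1{\ell_3}-\dfrac1{\ell_4}\end{pmatrix}.$$

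Scaling rows by constants does not change the Newton direction, so $\delta$ solves $(\partial_wV_\theta)\delta=-V_\theta$. The displayed expression is smooth in $(\theta,w)$ near $\{0\}\times U$, and

$$V_0(w)=\Big(\zeta,\ \ r-P_1(\zeta),\ \ p-P_2(\zeta),\ \ -\frac1{\ell_3}-\frac1{\ell_4}\Big).$$

The matrix $\partial_wV_0$ is lower triangular, with diagonal entries $1,1,1$ and $\ell_3^{-2}+\ell_4^{-2}$. As $\theta\to0$, the direction $\delta$ therefore converges, uniformly on $U$ and together with its first derivatives, to the solution of $(\partial_wV_0)\delta=-V_0$.

The first three equations of this limiting system give

$$\delta_\zeta=-\zeta,\qquad(\delta_r,\delta_p)=P-\zeta P'-(r,p),$$

and the fourth is (10). So the limit is $\Delta(w,P-\zeta P')$.

*Choosing the parameters.* Choose first $P$ and then $\theta$. Since $\Delta$ is smooth in $(w,\gamma)$, sufficiently accurate choices give part 2. The direction $\delta$ is then bounded on $U$ independently of these choices.

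For $j>4$, the $j$th function has constant term 1, and its gradient has norm at most $\max_i|a_i|+\theta(1+\max_i\|v_i\|)$. This can be made arbitrarily small in the same order of choices, which gives part 3.

Finally, with the list fixed, $\delta$ and $\tilde d$ depend smoothly on $w$ and on the coefficients of the functions. The strict estimates on the compact set $U$ survive a small change of these coefficients. All coefficients of $t$ are nonnegative, so such a change can make them positive and make every coefficient rational. This gives part 1. □
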